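# The Solution Families of Bottleneck-Greedy Structures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Helman, Moret, and Shapiro proved that the greedy algorithm optimizes all bottleneck functions on an accessible set system exactly when the system is strongly extensible. An optimization problem, however, prescribes only the solutions; the partial solutions are for the designer to choose. We ask which families of solutions can be made the bases of such a system. For linear objectives the corresponding answer is the matroids. For bottleneck objectives we give a recursive characterization and show that the answer is not the greedoids. The complexes generated by the complements of the solutions are, up to piecewise linear homeomorphism, exactly the pure shellable complexes. Deciding whether an explicitly listed family qualifies is PSPACE-complete, even when every solution omits just three elements; with two omitted elements it is graph connectivity. In contrast, if the objective is the sum of the $k$ smallest weights, $k\ge 2$, then among families of sets of a common size at least $k$ only the matroids qualify.

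## 1 Introduction

Characterizations of the greedy algorithm customarily take the feasible sets as given. Korte and Lovász [8] tied greedoids to a class of generalized bottleneck objectives. Helman, Moret, and Shapiro [7] treated arbitrary accessible set systems, and showed that all linear objectives are optimized exactly on matroid embeddings and all bottleneck objectives exactly on strongly extensible systems. Later work, such as Szeszlér's [13], refines the conditions under which the algorithm succeeds on a given greedoid. Yet the feasible sets are not part of the problem being solved: Prim and Kruskal reach the same spanning trees through different ones. We therefore ask:

> Given only the solutions, can the partial solutions be chosen so that the greedy algorithm optimizes every bottleneck function?

For linear objectives, the theorem of [7] settles this at once: the solutions must be the bases of a matroid. For bottleneck objectives, Example 3 of [7] shows that other families occur. That example is a greedoid, which suggests that every strongly extensible system has the bases of some greedoid. This is false, and the actual class is quite unlike the matroids. We know of no earlier study of it. We prove:

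1. that a family qualifies exactly when the standard branching search for its members can be arranged to have all leaves at the same depth;
2. that the complexes generated by the complements of the solutions have exactly the piecewise linear (PL) types of the pure shellable complexes;
3. that recognizing these families from a list of their members is PSPACE-complete when each member omits $d$ elements, for every fixed $d\ge3$, and polynomial for $d\le2$; and
4. that, for solutions of a common size $r$, replacing the smallest weight by the sum of the $k$ smallest, $2\le k\le r$, leaves only the matroids.

The first result is elementary and serves as the tool for the next two. The second extends the theorem of Björner, Korte, and Lovász [2] that the complements of the bases of a greedoid generate a shellable complex, and gives it a converse for our larger class. Magnard, Skotnica, and Tancer [10] studied a different strengthening of vertex decomposability that also arises from subdivision. The third result should be compared with the NP-completeness of shellability and vertex decomposability, proved by Goaoc *et al.* [5]. Our hard instances are all vertex decomposable. Unless NP = PSPACE, no characterization of our families can provide polynomially checkable certificates, as the exchange axiom does for matroids.

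After fixing terminology, we prove the four results in order, in Sections 3 to 6, and close with some open questions.

## 2 Preliminaries

All sets are finite. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X-\{x\}$.

A set system $(S,\mathcal C)$ is *accessible* if $\emptyset\in\mathcal C$ and each non-empty $X\in\mathcal C$ has an element $x$ with $X-x\in\mathcal C$. The members of $\mathcal C$ are *feasible* and the maximal ones are *bases*. We put $ext(X)=\{x\notin X\mid X+x\in\mathcal C\}$. Given an objective $f$, the *greedy algorithm* starts from $X=\emptyset$ and, while $ext(X)\neq\emptyset$, adds an element $x\in ext(X)$ that maximizes $f(X+x)$. A *bottleneck function* has the form $f(X)=\min_{x\in X}w(x)$.

Theorem 3 of [7] states that the algorithm reaches a basis maximizing $f$, for every bottleneck function $f$, if and only if the system obeys:

*(strong extensibility axiom)* If $X$ is feasible, $B$ is a basis, and $|X|<|B|$, then $ext(X)$ meets $B$.

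This axiom forces all bases to have the same size. A *greedoid* obeys the same condition for all feasible sets $B$.

A *solution family* is a non-empty collection $\mathcal B$ of subsets of $S$, none containing another. A set system *carries* $\mathcal B$ if its bases are the members of $\mathcal B$.

**Definition 1.** A solution family is *greedy* if some strongly extensible accessible set system carries it. □

A *complex* $\Delta$ on a ground set $S$ is a non-empty collection of subsets of $S$, its *faces*, that is closed under taking subsets. Maximal faces are *facets*, and $\Delta$ is *pure* if they all have the same size. An element $v$ is a *vertex* if $\{v\}$ is a face. We write $\Delta[W]$ for the complex of faces contained in $W$, and $\Delta-v$ for $\Delta[S-v]$. The *link* of a vertex $v$ is the complex $lk(v)=\{H\subseteq S-v\mid H+v\in\Delta\}$ on $S-v$. The *cone* over $\Delta$ is obtained by adding one new element to every facet. The *barycentric subdivision* $sd\,\Delta$ has the non-empty faces of $\Delta$ as its vertices and their chains as its faces.

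A pure complex is *vertex decomposable* if it has only one facet, or if it has a vertex $v$ such that $\Delta-v$ is pure with the same facet size and both $\Delta-v$ and $lk(v)$ are vertex decomposable. Shellability enters only through three published facts about pure complexes:

- A vertex decomposable complex is shellable (Provan and Billera [11]).
- The barycentric subdivision of a shellable complex is vertex decomposable (Björner and Wachs [3]).
- A complex that is PL homeomorphic to a shellable complex becomes shellable after finitely many barycentric subdivisions (Adiprasito and Benedetti [1]).

The *complement complex* $\Delta(\mathcal B)$ has the facets $S-B$, for $B\in\mathcal B$. When it is pure, we call its facet size $d$ the *corank* of $\mathcal B$. A *cut* is a set that meets every member of $\mathcal B$; the minimal cuts form the blocker of Edmonds and Fulkerson [4]. The cuts are exactly the nonfaces of $\Delta(\mathcal B)$.

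## 3 A Recursive Characterization

A *branching tree* for $\mathcal B$ has root $\emptyset$. A node $X$ that contains a member of $\mathcal B$ is a leaf. At any other node $X$, a cut $N$ disjoint from $X$ is chosen, and the children are the sets $X+x$, for $x\in N$. For the minimal vertex covers of a graph, choosing uncovered edges as cuts gives the familiar two-way search. We shall mostly work with the complements of the nodes.

**Definition 2.** Let $\Delta$ be a pure complex on $S$. A *strategy* is a collection $\mathcal W$ of subsets of $S$ such that each $W\in\mathcal W$ either is a facet or contains a nonface $N$ with $W-v\in\mathcal W$ for all $v\in N$. A set is *reducible* if it belongs to some strategy, and $\Delta$ is *greedy* if $S$ is reducible. □

A union of strategies is a strategy. Hence

> $W$ is reducible if and only if $W$ is a facet or contains a nonface $N$ such that $W-v$ is reducible for every $v\in N$.

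We then say that $W$ *branches on* $N$. The recursion involves only subsets of $W$. So, when $\Delta[W]$ is pure with the same facet size as $\Delta$, the set $W$ is reducible exactly when $\Delta[W]$ is greedy. An element that is not a vertex is a nonface by itself, and induction shows that adding or removing such elements does not affect reducibility.

**Lemma 1.** Let $\Delta$ be pure with facet size $d$.

1. If $W$ belongs to a strategy $\mathcal W$ and $G\subseteq W$ is a face, then one can pass from $W$ to a facet containing $G$ by deleting one element at a time, staying within $\mathcal W$. In particular, $\Delta[W]$ is pure with facet size $d$.
2. If $\Delta$ is greedy, so is the link of each vertex. The cone over $\Delta$ is greedy if and only if $\Delta$ is.

□

**Proof:**

1. A nonface is never contained in $G$, so at each step we can delete an element outside $G$.
2. Let $v$ be a vertex. If $N$ is a nonface of $\Delta$, then $N-v$ is a nonface of $lk(v)$. Hence the sets $W-v$, with $W$ reducible and $v\in W$, form a strategy for $lk(v)$. This also gives the only if part for cones. For the if part, add the apex to every member of a strategy.

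*Q.E.D.*

**Theorem 1.** Let $\mathcal B$ be a solution family; then the following are equivalent:

1. $\mathcal B$ is greedy.
2. $\mathcal B$ has a branching tree whose leaves all have the same depth.
3. $\Delta(\mathcal B)$ is pure and greedy.

□

**Proof:**

$(1)\Longrightarrow(2)$ Take a strongly extensible system carrying $\mathcal B$, with bases of size $r$. A feasible set of size $r$ is a basis. For a smaller feasible set $X$, the set $ext(X)$ is a cut disjoint from $X$. Using these cuts puts every leaf at depth $r$.

$(2)\Longrightarrow(3)$ Let the leaves have depth $r$. Given $B\in\mathcal B$, descend from the root, always adding an element of $B$. The leaf reached lies within $B$ and contains a member, so it equals $B$. Thus all members have size $r$, and consequently every leaf is a member. The complements of the nodes form a strategy containing $S$.

$(3)\Longrightarrow(1)$ Let the members have size $r$. Declare $X$ feasible if it can be built from $\emptyset$ one element at a time, through sets whose complements are all reducible. This system is accessible. By Lemma 1, every member of $\mathcal B$ is feasible and every feasible set lies within a member, so the system carries $\mathcal B$. If $X$ is feasible and $|X|<r$, then $S-X$ branches on some nonface $N$. Since $N\subseteq ext(X)$, the set $ext(X)$ meets every basis.

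*Q.E.D.*

The first step of the proof also shows that the complements of the feasible sets of any strongly extensible system carrying $\mathcal B$ form a strategy.

**Proposition 1.** Every family of corank at most one is greedy. A family of corank two is greedy if and only if the graph $\Delta(\mathcal B)$ is connected. □

**Proof:** We may assume that every element is a vertex. Corank zero is then trivial, and in corank one we branch on any two vertices.

Let the corank be two. If the graph is greedy, read a deletion sequence from Lemma 1 backwards. It starts with an edge, and by purity each new vertex has a neighbor among the earlier ones. Hence the graph is connected.

Conversely, let the graph be connected, with at least three vertices. If it is complete, branch on any three vertices. Otherwise branch on two vertices at maximum distance; they are non-adjacent, and neither is a cut vertex. Induction finishes the proof.

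*Q.E.D.*

**Example 1.** Let $S=\mathbb Z_5$, and let $\mathcal B$ consist of the five arcs $\{i,i+1,i+2\}$. The complement complex is a pentagon, so $\mathcal B$ is greedy.

Suppose that a greedoid carries $\mathcal B$. A pair $\{i,i+2\}$ can be extended only by $i+1$, which misses the basis $\{i+2,i+3,i+4\}$. So all feasible pairs are consecutive.

Let $\{i\}$ be feasible. Then $ext(\{i\})\subseteq\{i-1,i+1\}$, and this set must meet both $\{i+1,i+2,i+3\}$ and $\{i+2,i+3,i+4\}$. Hence both consecutive pairs containing $i$ are feasible. On the other hand, $ext(\{i\})$ misses $\{i+2,i+3\}$, so that pair is infeasible. Applying the former conclusion to $i+2$ and $i+3$ shows that neither is a feasible singleton.

The feasible singletons thus lie within one consecutive pair, and $ext(\emptyset)$ misses a basis. This contradiction shows that no greedoid carries $\mathcal B$. □

## 4 The Topology of Greedy Families

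We need two ways of building greedy complexes. The first lets us reduce one part of the ground set before attending to the rest.

**Lemma 2.** Let $\Delta$ be a pure complex on $S$, and let $U\subseteq S$ be such that $\Delta[U]$ is pure and greedy, possibly with smaller facet size. If $(S-U)\cup F$ is reducible in $\Delta$ for every facet $F$ of $\Delta[U]$, then $\Delta$ is greedy. □

**Proof:** Nonfaces of $\Delta[U]$ are nonfaces of $\Delta$. By induction on $|W|$, the set $(S-U)\cup W$ is therefore reducible in $\Delta$ whenever $W$ is reducible in $\Delta[U]$. Take $W=U$.

*Q.E.D.*

The second adds a vertex that can stand in for a given face during branching.

**Lemma 3.** Let $\Gamma$ be a greedy complex, $G$ a face, and $\Lambda$ a subcomplex such that:

- (a) $H\cup G\in\Gamma$ for every $H\in\Lambda$; and
- (b) every facet $F\supseteq G$ of $\Gamma$ has an element $y$ with $F-y\in\Lambda$ and $\{y\}\notin\Lambda$.

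For a new element $t$, the complex $\Gamma'=\Gamma\cup\{H+t\mid H\in\Lambda\}$ is pure, has the same facet size as $\Gamma$, and is greedy. □

**Proof:** By (a), each $H\in\Lambda$ lies in a facet $F\supseteq G$. By (b), $H+t$ then lies in the face $F-y+t$. This proves the assertions about facets. Sets reducible in $\Gamma$ remain reducible in $\Gamma'$.

We show by induction that, if $W\supseteq G$ is reducible in $\Gamma$, then $W+t$ is reducible in $\Gamma'$. If $W$ is a facet $F$, branch on the nonface $\{y,t\}$; both deletions leave facets.

Otherwise let $W$ branch on $N$, and put $N'=(N-G)+t$. If $N'$ were a face of $\Gamma'$, then $N-G$ would belong to $\Lambda$, and $N$ would be a face by (a). So $N'$ is a nonface. Deleting $t$ from $W+t$ leaves $W$. Deleting $v\in N-G$ leaves $(W-v)+t$, to which the induction hypothesis applies.

*Q.E.D.*

**Theorem 2.** Let $K$ be a pure complex.

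1. If $K$ is greedy, then $K$ is vertex decomposable.
2. If $K$ is vertex decomposable, then $sd\,K$ is greedy.

□

**Proof:**

1. We use deletion and contraction, as is done for greedoids in [2], and induct on the size of the ground set $S$. If $S$ is a facet, there is nothing to prove. Otherwise some $S-v$ is reducible. By Lemma 1, $K-v$ is pure with the same facet size, and it is greedy, hence vertex decomposable. If $v$ is not a vertex, then $K=K-v$. If it is, then $lk(v)$ is also greedy, hence vertex decomposable.

2. We induct first on the facet size $d$ and then on the number of vertices. The case $d=0$ is trivial. If $K$ is a simplex, then $sd\,K$ is the cone over the subdivision of its boundary. That boundary is vertex decomposable with facet size $d-1$, so Lemma 1 applies.

   Otherwise let $v$ be a vertex as in the definition of vertex decomposability, and put $L=lk(v)$. By induction, $sd(K-v)$ and $sd\,L$ are greedy. The vertices of $sd\,K$ are the non-empty faces of $K-v$, the face $\{v\}$, and the members of
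   $$U=\{\sigma+v\mid \emptyset\ne\sigma\in L\}.$$
   The subcomplex induced on $U$ is isomorphic to $sd\,L$. Fix one of its facets, $\{t_1,\dots,t_{d-1}\}$, where $t_j=\sigma_j+v$ and $|\sigma_j|=j$. Put $\sigma_0=\emptyset$ and $t_0=\{v\}$.

   For $0\le j\le d$, let $\Gamma_j$ be the subcomplex of $sd\,K$ induced on the non-empty faces of $K-v$ together with $t_j,\dots,t_{d-1}$. By Lemma 2, it suffices to show that $\Gamma_0$ is pure with facet size $d$ and greedy. This holds for $\Gamma_d=sd(K-v)$. We assume it for $\Gamma_{j+1}$ and prove it for $\Gamma_j$.

   The vertices of $\Gamma_{j+1}$ comparable with $t_j$ are the non-empty subsets of $\sigma_j$ and the sets $t_{j+1},\dots,t_{d-1}$. Let $\Lambda$ be the subcomplex that they induce. Then $\Gamma_j=\Gamma_{j+1}\cup\{H+t_j\mid H\in\Lambda\}$. Put
   $$G=\{\sigma_j,t_{j+1},\dots,t_{d-1}\},$$
   omitting $\sigma_j$ when $j=0$. Every vertex of $\Lambda$ is comparable with every member of $G$, which gives condition (a) of Lemma 3.

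   A facet $F\supseteq G$ of $\Gamma_{j+1}$ is a chain with one member of each size $1,\dots,d$. Its members of size at most $j$ are subsets of $\sigma_j$, and those of size at least $j+2$ are $t_{j+1},\dots,t_{d-1}$. Its remaining member $y$ has size $j+1$, and no vertex of $\Lambda$ has that size. This gives (b), and Lemma 3 completes the step.

*Q.E.D.*

**Theorem 3.** Let $K$ be a pure complex; then the following are equivalent:

1. $K$ is PL homeomorphic to the complement complex of a greedy family.
2. $K$ is PL homeomorphic to a shellable complex.
3. Some iterated barycentric subdivision of $K$ is the complement complex of a greedy family.

□

**Proof:** Theorems 1 and 2, with [11], give $(1)\Longrightarrow(2)$. If (2) holds, then some $sd^mK$ is shellable by [1]. Then $sd^{m+1}K$ is vertex decomposable by [3], and $sd^{m+2}K$ is greedy by Theorem 2. It is the complement complex of the family of complements of its facets, so Theorem 1 gives (3). Finally, (3) is a special case of (1).

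*Q.E.D.*

The minimal nonfaces of a barycentric subdivision are the incomparable pairs. The families in (3) therefore consist of the minimal vertex covers of a graph, so vertex cover problems already realize every one of these topological types.

## 5 The Complexity of Recognition

Theorem 3 describes greedy families only up to subdivision. We now show that the exact question is PSPACE-complete. As in [5], edges lying in few triangles will force deletions to occur in a prescribed order. In addition, the choice between nonfaces will represent existential quantifiers, and the choice within a nonface will represent universal ones.

### 5.1 Complexes Defined by Locks

Let $S$ have at least three elements, one of which is $z$. A *lock* $e\to T$ consists of a pair $e\subseteq S-z$ and a non-empty set $T\subseteq S-z$ disjoint from $e$. We consider collections of locks with distinct pairs that satisfy:

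*(separation condition)* For each lock $e\to T$ and each $t\in T$, the only lock pair contained in $e+t$ is $e$.

A set $W$ *obeys* the locks if $W$ meets $T$ for every lock $e\to T$ with $e\subseteq W$. Let $\Delta$ be the complex whose facets are the three-element sets that obey the locks. We use three observations.

- By separation, the facets containing the pair of a lock $e\to T$ are exactly the sets $e+t$, for $t\in T$.
- Every pair in $S-z$ is a face, since a pair that is not a lock pair forms a facet with $z$.
- Every reducible set obeys the locks, by Lemma 1 with $G=e$.

Let $D(W)$ be the directed graph on $W$ with an arc from $u$ to $t$ whenever some lock $e\to T$ has $u\in e\subseteq W$ and $t\in T\cap W$.

**Lemma 4.** If $z\in W$, $|W|\ge3$, $W$ obeys the locks, and $D(W)$ is acyclic, then $W$ is reducible. □

**Proof:** We induct on $|W|$. Put $U=W-z$.

Suppose first that $U$ is a face. If $|U|=2$, then $W$ is a facet. If $|U|=3$ and $U$ contains no lock pair, then all four triples in $W$ are facets, and we branch on $W$. If $|U|=3$ and $U$ contains a lock pair $e$, we branch on the nonface $e+z$. Deleting $z$ leaves the facet $U$, and deleting an element of $e$ leaves a triple with no lock pair.

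Suppose now that $U$ is not a face, so that $|U|\ge3$. Let
$$R=\{v\in U\mid W-v\text{ obeys the locks}\}.$$
By induction, $W-v$ is reducible for each $v\in R$. It remains to show that $R$ is a nonface.

If not, choose a face $G$ that is maximal subject to $R\subseteq G\subseteq U$. The set $U-G$ is non-empty, so by acyclicity some $v\in U-G$ receives no arc from $U-G$. Since $v\notin R$, some lock $e\to T$ has $e\subseteq W-v$ and $T\cap W=\{v\}$. Both elements of $e$ lie in $U$ and send arcs to $v$, so $e\subseteq G$.

If $G=e$, then the face $e+v$ contradicts maximality. Otherwise $G=e+t$ with $t\in T\cap W$, so $v=t\in G$, again a contradiction.

*Q.E.D.*

### 5.2 The Reduction

Deciding the truth of a quantified formula
$$\Phi=Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_m)$$
is PSPACE-complete [12]. We regard each clause as a non-empty set of literals, and assume that at least one quantifier is universal. For an assignment $\alpha$ to $x_1,\dots,x_i$, we call $i$ its *length* and write $\Phi_\alpha$ for the quantified formula that remains.

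The ground set $S$ consists of $p$, $q$, $z$, and the elements of the following *list*:
$$x_1,\bar x_1,\ s_1,\ x_2,\bar x_2,\ s_2,\ \dots,\ x_n,\bar x_n,\ s_n=t_0,\ t_1,\dots,t_{m+3}.$$
Thus $|S|=3n+m+6$. The locks are:

- (L1) $\{p,q\}\to$ the set of all literals of universal variables;
- (L2) $\{x_i,\bar x_i\}\to\{s_i\}$, for $1\le i\le n$;
- (L3) $\{s_i,p\}\to\{x_{i+1}\}$ and $\{s_i,q\}\to\{\bar x_{i+1}\}$, for $1\le i<n$;
- (L4) $\{t_j,p\}\to\{t_{j+1}\}$ for even $j$, and $\{t_j,q\}\to\{t_{j+1}\}$ for odd $j$, where $0\le j\le m+2$;
- (L5) $\{t_2,t_{j+3}\}\to C_j$, for $1\le j\le m$.

A literal is paired only with its negation, and this gives separation for (L1), (L2), (L3), and (L5). For (L4), consecutive $t_j$ are never paired with each other, nor with the same one of $p$ and $q$. Let $\Delta_\Phi$ be the resulting complex.

No arc of $D(S)$ enters $p$, $q$, or $z$. The only arcs that go backwards in the list come from (L5), and they lead from some $t_j$ with $j\ge2$ to a literal. Every directed cycle must therefore use both $t_0\to t_1$ and $t_1\to t_2$. These arcs come from the locks with pairs $\{t_0,p\}$ and $\{t_1,q\}$. Lemma 4 now yields:

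$(*)$ If $W$ obeys the locks, contains $z$, has at least three elements, and misses one of $p$, $q$, $t_0$, then $W$ is reducible.

**Lemma 5.** If $\Phi$ is true, then $\Delta_\Phi$ is greedy. □

**Proof:** Let $\alpha$ have length $i$, with $\Phi_\alpha$ true. Let $W_\alpha$ be $S$ without $s_1,\dots,s_i$ and without the literals that $\alpha$ makes false. For $i\ge1$, put $W_\alpha^+=W_\alpha+s_i$.

Both sets obey the locks. For (L1), one literal of every variable remains. For (L5), $\alpha$ extends to a satisfying assignment. For the other locks, whenever the pair is present its target comes after $s_i$ in the list, and is therefore present. Since $p$ and $q$ are never targets, deleting either one from $W_\alpha$ or $W_\alpha^+$ leaves a set that is reducible by $(*)$.

We prove that $W_\alpha$ and $W_\alpha^+$ are reducible, by downward induction on $i$. If $i=n$, then $W_\alpha$ misses $t_0$ and $(*)$ applies. For $i<n$ there are two cases.

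- If $x_{i+1}$ is existential, extend $\alpha$ by one variable to $\beta$, with $\Phi_\beta$ true. Let $\ell$ be the literal of $x_{i+1}$ that $\beta$ makes false. By (L1), $\{p,q,\ell\}$ is a nonface. We branch on it, noting that $W_\alpha-\ell=W_\beta^+$.
- If $x_{i+1}$ is universal, both extensions $\beta$ have $\Phi_\beta$ true. We branch on $\{p,q,x_{i+1},\bar x_{i+1}\}$, which is a nonface because it has four elements. Deleting either literal leaves one of the two sets $W_\beta^+$.

Thus $W_\alpha$ is reducible. So is $W_\alpha^+$, which branches on the nonface $\{p,q,s_i\}$. For $i=0$ we have $W_\alpha=S$.

*Q.E.D.*

For the converse, say that $W$ *records* an assignment $\alpha$ of length $i$ if it contains $p$, $q$, and every element after $s_i$ in the list, but no literal that $\alpha$ makes false. For $i=0$ we require the whole list, so $S$ records the empty assignment.

**Lemma 6.** Let $\mathcal W$ be a strategy for $\Delta_\Phi$, and let some $W\in\mathcal W$ record an assignment $\alpha$ of length $i$.

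1. If $i<n$, then some member of $\mathcal W$ records an extension of $\alpha$ to $x_{i+1}$. If $x_{i+1}$ is universal, both extensions are recorded.
2. $\Phi_\alpha$ is true.

□

**Proof:**

1. If $x_{i+1}$ is existential, put $G=\{p,q\}$. If it is universal, put $G=\{p,q,\ell\}$, where $\ell$ is whichever of its literals we wish to make true. In both cases $G$ is a face contained in $W$. By Lemma 1, we can delete elements outside $G$, staying in $\mathcal W$, until a facet remains. That facet does not contain both literals of $x_{i+1}$.

   Let $W'$ be the last set in the sequence that contains both literals, and let $W'-\ell'$ be the next one. The set $W'$ obeys the locks and contains $p$ and $q$. By (L2)–(L4), it contains every later element of the list. Hence $W'-\ell'$ records the extension that makes $\ell'$ false. In the universal case $\ell'\ne\ell$, as required.

2. If $i=n$, then $W$ contains $t_1,\dots,t_{m+3}$. By (L5), every clause has a literal in $W$, and $\alpha$ makes that literal true. For $i<n$, use part 1 and downward induction.

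*Q.E.D.*

**Theorem 4.** Deciding whether a solution family, given by its ground set and a list of its members, is greedy is PSPACE-complete. It remains so for each fixed corank $d\ge3$, even when the complement complex is vertex decomposable. For corank at most two it can be decided in polynomial time. □

**Proof:** By Theorem 1, we must test purity and then the reducibility of $S$. A set $W$ that is not a facet is reducible exactly when $\{v\in W\mid W-v\text{ is reducible}\}$ is a nonface. This recursion has depth at most $|S|$ and runs in polynomial space. Proposition 1 handles corank at most two.

Let $\mathcal B_\Phi$ consist of the complements of the facets of $\Delta_\Phi$. It has corank three and can be listed in polynomial time. By Lemmas 5 and 6, it is greedy if and only if $\Phi$ is true.

To see that $\Delta_\Phi$ is always vertex decomposable, note that $S-p$ is reducible by $(*)$. So $\Delta_\Phi-p$ is pure with facet size three and is vertex decomposable by Theorem 2. Now consider a vertex $u\ne z$ of the graph $lk(p)$. If $\{p,u\}$ is not a lock pair, then $u$ is adjacent to $z$. If it is a lock pair, then $u$ is adjacent to a target $t$ of that lock, and $t$ is adjacent to $z$ by separation. Thus $lk(p)$ is connected, hence vertex decomposable by Proposition 1 and Theorem 2.

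For $d>3$, take a cone $d-3$ times. This preserves vertex decomposability and, by Lemma 1, does not affect whether the complex is greedy.

*Q.E.D.*

### 5.3 The Cost of a Greedy Structure

Helman, Moret, and Shapiro close by asking about the efficiency of greedy algorithms, and in particular of the feasibility check. For bottleneck objectives the reduction gives two lower bounds. They hold for every choice of feasible sets, and on families so small that the optimum can be found by scanning the list.

**Corollary 1.**

1. For each $n\ge1$ there is a greedy family on $4n+6$ elements, with $O(n^3)$ members, such that every strongly extensible system carrying it has at least $2^n$ feasible sets.
2. From a quantified Boolean formula $\Psi$ one can construct in polynomial time a greedy family of corank three with the following property. Given a feasibility oracle for any strongly extensible system carrying the family, one can decide $\Psi$ in polynomial time.

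□

**Proof:** Recall that the complements of the feasible sets of such a system form a strategy containing $S$.

1. Take $\Phi=\forall x_1\cdots\forall x_n\bigwedge_i(x_i\vee\bar x_i)$, which is true. By Lemma 6, every complete assignment is recorded by a member of the strategy. By (L5), that member contains exactly the true literals. Hence these $2^n$ members are distinct.

2. Bring the true formula $\exists x_1[(x_1\wedge\Psi)\vee(\bar x_1\wedge\neg\Psi)]$ into the form $\Phi$ by the usual polynomial transformations, keeping $x_1$ outermost. Then $\mathcal B_\Phi$ is greedy.

   Starting from $\emptyset$, use the oracle to add elements other than $p$ and $q$ until a literal of $x_1$ is added. This is possible because $ext(X)$ is a nonface at every non-basis $X$, whereas $\{p,q\}$ is a face. As in the proof of Lemma 6, the complement of the set obtained records an assignment $\alpha$ to $x_1$, and so $\Phi_\alpha$ is true. Thus $\alpha$ makes $x_1$ true exactly when $\Psi$ is true.

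*Q.E.D.*

Part 1 has no analogue for matroids. Fix a basis $\{b_1,\dots,b_r\}$, and call a $j$-element set $X$ feasible when $X\cup\{b_{j+1},\dots,b_r\}$ is a basis, in the manner of the Gaussian elimination greedoids [9]. Matroid augmentation makes this system accessible and strongly extensible, and it has at most $(r+1)|\mathcal B|$ feasible sets.

## 6 Between Bottleneck and Linear Objectives

Given weights $w$, let $f_k(X)$ be the sum of the $k$ smallest weights in $X$, or of all of them if $|X|<k$. These are the *$k$-sum functions*, studied by Gupta and Punnen [6]. On solutions of size $r$, they pass from the bottleneck functions at $k=1$ to the linear functions at $k=r$. One might expect the corresponding classes of families to shrink gradually. In fact the whole change happens at the first step.

**Theorem 5.** Let the members of $\mathcal B$ have size $r$, and let $2\le k\le r$; then the following are equivalent:

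1. Some accessible set system carries $\mathcal B$, and on it every run of the greedy algorithm, for every $k$-sum function, ends at an optimal basis.
2. $\mathcal B$ is the family of bases of a matroid.

□

**Proof:** For $x\notin X$ we have $f_k(X+x)=c_X+\min(w(x),\theta_X)$. Here $c_X$ does not depend on $x$, and $\theta_X$ is the $k$-th smallest weight in $X$, or $\infty$ if $|X|<k$. In particular, adding a heaviest available element is always a legal greedy step.

$(1)\Longrightarrow(2)$ Let $B_1,B_2\in\mathcal B$ and $x\in B_1-B_2$. Put $A=B_1-x$ and $A'=A\cup B_2$. Order $S$ with $A$ first, then $A'-A$, then the rest. Run the algorithm, always adding the earliest available element. This one run is legal for two weight assignments, the indicator functions of $A$ and of $A'$. It therefore ends at a basis $B$ that is optimal for both.

Under the indicator function of a set $Y$, we have $f_k(B)=\max(0,\,k-|B-Y|)$. For $Y=A$, the basis $B_1$ has value $k-1>0$. Hence $|B-A|\le1$, and so $A\subseteq B$. For $Y=A'$, the basis $B_2$ has value $k$, and so $B\subseteq A'$. Thus $B=B_1-x+y$ for some $y\in B_2-B_1$, which is the basis exchange axiom.

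$(2)\Longrightarrow(1)$ The threshold $\theta_X$ cannot increase as $X$ grows. So $f_k(X+x)\ge f_k(X+y)$ implies $f_k(X'+x)\ge f_k(X'+y)$ whenever $X\subseteq X'$ and $x,y\notin X'$. Such functions are called *consistent* in [7]. Theorem 2 of that paper states that, for a consistent function, every greedy basis of a matroid embedding is optimal. Apply it to the independent sets of the matroid.

*Q.E.D.*

## 7 Conclusion

Once the designer may choose the partial solutions, the two structural characterizations of [7] lead to very different classes of problems. Linear objectives, and $k$-sum objectives with $k\ge2$, admit exactly the matroids. Bottleneck objectives admit a class that properly contains the basis families of greedoids, realizes every pure shellable PL type, and is PSPACE-complete to recognize.

Several questions remain. Our hard instances depend on nonfaces with three and four elements; is recognition still PSPACE-complete for explicitly listed families of vertex covers? How hard is it when the complement complex is a sphere? Which PL types already occur for greedoids? Finally, Corollary 1 shows that a greedy structure may exist and yet be necessarily large. It would be useful to know which families have one whose size is polynomial in the number of solutions.
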